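# Quadratics Are the Worst Case for Asynchronous SGD: The Exact Noise Floor of Smooth Nonconvex Functions Under Constant Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the largest steady-state error that a constant delay can cause in the stochastic differential equation model of Asynchronous Stochastic Gradient Descent (A-SGD). Let $\eta$ be the learning rate, $T$ the delay, $\sigma$ the noise level and $k$ the dimension. For every $L$-smooth function that is bounded below, convex or not, and every $\eta LT<\pi/2$, the long-run mean squared gradient is at most $\frac12k\eta\sigma^2L\tan(\frac\pi4+\frac{\eta LT}2)$. The isotropic quadratic attains this value, and no other function attains it in stationarity. For $\eta LT\ge\pi/2$ no finite bound exists. Under the Polyak–Łojasiewicz (PL) condition with constant $\mu$, this gives the smallest noise margin of the form $K/\mu$. The proof combines interpolation inequalities with Gaussian integration by parts.**

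## I. Introduction

In asynchronous training, several workers compute stochastic gradients of an objective $f:\mathbb R^k\to\mathbb R$, and a server applies each gradient when it arrives. If the workers have equal speeds and report in turn, every gradient has the same age $T$:

$$\theta_{t+1}=\theta_t-\eta\big(\nabla f(\theta_{t-T})+\text{noise}\big).$$

With a fixed learning rate, the iterates settle at a positive error level. Dey and Gharesifard [1] model this process by a stochastic differential equation (SDE) with delay. For PL functions they bound the error level by the *noise margin*

$$\kappa=\frac{\eta^2}{\mu}\left(L^2T^2G_{2M}^2+L^2\sigma^2T\right)+\frac{\eta\sigma^2kL}{2\mu},\tag{1}$$

where $G_{2M}$ bounds the gradient on a sublevel set.

For a quadratic objective, the effect of the delay can be computed. A stale gradient overshoots, and the noise excites a damped oscillation. A nonconvex landscape has more ways to do harm, since its curvature can rotate and change sign while a gradient is in transit. This suggests the question that we answer here: *which smooth function amplifies the noise of A-SGD the most, and by exactly how much?*

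## II. Previous Work

Delay equations were used to model A-SGD in [2], [3] and [1]. The stationary variance of the linear equation is due to Küchler and Mensch [4], and Yu, Chen and Poor [3] use it for A-SGD on quadratics. In discrete time, quadratics are analyzed in [5]. General smooth functions are treated in [6]–[8], which obtain noise terms of the right order for sufficiently small learning rates. These analyses do not identify the worst-case constant or its growth near instability.

Without delay, worst-case noise amplification on strongly convex functions is compared with the quadratic case in [9]. With delay and without noise, [10] proves a form of the Kalman conjecture for plants with an integrator and a scalar monotone nonlinearity. That result concerns stability and gives no sharp variance bound.

We use three known ideas. Summing convexity inequalities over time shifts is the method of Zames and Falb [11], brought to optimization in [12]. The function $c$ in Appendix II is the normalized delay Lyapunov function of the linear equation [4], [13]. The third idea is Gaussian integration by parts.

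## III. Our Contributions

We show that the quadratic formula of [4] bounds the mean squared gradient of every smooth function that is bounded below, in every dimension, on the whole stable range. The bound is non-asymptotic and needs no convexity or bound on the gradient. To our knowledge, it was not previously known even for strongly convex functions.

We also identify the extremal function and deduce exponential convergence under the PL condition. On a smaller range of delays, we extend the bound to state-dependent noise.

The main step is an identity that writes the gap between the quadratic value and the true value as a sum of four terms. We construct one explicit weight that makes all four nonnegative.

## IV. Mathematical Formulation

We study equation (2) of [1] with constant learning rate and constant delay:

$$d\theta(t)=-\eta\nabla f(\theta(t-T))\,dt+\eta\sigma\,dW(t).\tag{2}$$

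Here $\eta,\sigma,T>0$, $W$ is a standard Brownian motion in $\mathbb R^k$, and the initial history on $[-T,0]$ is continuous. Put

$$a=\eta LT,\qquad \Theta=\Theta(a)=\tan\Big(\frac\pi4+\frac a2\Big)=\frac{1+\sin a}{\cos a},$$

and let $f^*=\inf f$ and $\Delta=\max_{[-T,0]}f(\theta(\cdot))-f^*$.

Remark IV.1. (**Normalization**): Let $\varsigma=\eta\sigma\sqrt T$, $x(t)=\theta(Tt)/\varsigma$ and $F(x)=(f(\varsigma x)-f^*)/(L\varsigma^2)$. If $f$ is $L$-smooth, then $F$ is nonnegative and $1$-smooth. With a rescaled Brownian motion, (2) becomes

$$dx(t)=-a\,g(t-1)\,dt+dW(t),\qquad g(t):=\nabla F(x(t)).\tag{3}$$

All proofs use these units. •

## V. The Exact Noise Floor

Assumption 1. (**Smoothness**): $f\in\mathcal C^2$, $f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz.

Assumption 2. (**PL condition and bounded sublevel sets**): For some $\mu>0$, we have $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$ everywhere, and the sublevel sets of $f$ are bounded.

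The main result needs only the first assumption.

Theorem 1. (**Quadratics are the worst case**): Let Assumption 1 hold.

1) If $a<\pi/2$, then for all $t>0$,
$$\frac1t\int_0^t\mathbb E\|\nabla f(\theta(s))\|^2ds\le\Theta(a)\left[\frac{k\eta\sigma^2L}{2}+\frac Ct\Big(\frac\Delta\eta+ka\sigma^2\Big)\right],\tag{4}$$
where $C$ is an absolute constant.
2) For $f=\frac L2\|\theta\|^2$, the left side tends to $\frac12k\eta\sigma^2L\,\Theta(a)$ if $a<\pi/2$, and to infinity otherwise.
3) Let $a<\pi/2$. If a stationary solution with $\mathbb E\Delta<\infty$ satisfies $\mathbb E\|\nabla f(\theta(t))\|^2=\frac12k\eta\sigma^2L\,\Theta(a)$, then $f=f^*+\frac L2\|\theta-\theta^*\|^2$ for some $\theta^*$.

Theorem 2. (**Noise margin under the PL condition**): Let Assumptions 1 and 2 hold, and let $a<\pi/2$. There are $C',\gamma>0$, depending on the problem and the initial history, such that

$$\mathbb E[f(\theta(t))-f^*]\le C'e^{-\gamma t}+\kappa^\star,\qquad \kappa^\star=\frac{k\eta\sigma^2L}{4\mu}\,\Theta(a).$$

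The constant $\mu\kappa^\star$ cannot be replaced by a smaller function of $(k,\eta,\sigma,L,T)$.

Theorem 3. (**State-dependent noise**): Replace $\sigma$ in (2) by a progressively measurable matrix process whose squared Frobenius norm is at most $k\sigma^2$. Under Assumption 1, (4) still holds if $a\le1/2$. If $f$ is convex, it holds for $a\le1$.

Remark V.1. (**Comparison with (1)**): The margin $\kappa^\star$ contains no gradient bound and vanishes with the noise. For $\sin a<3/5$ it is smaller than the last term of (1) alone. Since (1) is finite for all $\eta$ and $T$, Theorem 1(2) also shows that it can be read only as a local estimate. •

Remark V.2. (**Scope**): Theorem 1 is exact for all $k$ and $a$. Theorem 2 is attained at $\mu=L$, and we do not claim that it is exact for each fixed $\mu<L$. Its rate $\gamma$ is not explicit. Constancy of the delay is needed to reach $\pi/2$, because a time-varying delay can destabilize a quadratic once $a>3/2$ [14]. •

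## VI. Examples

The following table gives the exact factor by which the delay multiplies the worst-case floor.

| $\eta LT$ | 0.1 | 0.5 | 1 | 1.5 | $\pi/2-\delta$, $\delta\to0$ |
|---|---|---|---|---|---|
| $\Theta$ | 1.11 | 1.69 | 3.41 | 28.2 | $\sim2/\delta$ |

Equivalently, the worst-case floor grows by a factor of at most $K\geq 1$ if and only if $\eta LT\le\arcsin\frac{K^2-1}{K^2+1}$.

The test function $\theta^\top Q\theta+\epsilon\sin(w^\top\theta)$ of [1] satisfies Assumption 1 with $L=2\lambda_{\max}(Q)+\epsilon\|w\|^2$. Theorem 1 therefore covers it for all $\epsilon\ge0$, including values for which it has many local minima.

## VII. Conclusion and Future Scope

Under a constant delay, no smooth landscape produces a larger long-run mean squared gradient than the stiffest quadratic. It remains open whether this holds up to $\pi/2$ for state-dependent noise, and what the exact floor is for time-varying delays.

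## Appendix I: Finite Energy

In Appendices I–IV, $0<a<\pi/2$ unless stated otherwise. Fix $t_1\ge5$ and switch the noise off at time $t_1$:

$$dx=-a\,g(t-1)\,dt+dN,\qquad N(t)=\int_0^{t\wedge t_1}\Xi\,dW,\qquad\|\Xi\|_F^2\le k.$$

This leaves the path on $[0,t_1]$ unchanged. For Theorem 1, $\Xi=I$. Put

$$\nu=\mathbb E\|N(t_1)\|^2\le kt_1,\qquad B=k+\max_{[-1,0]}F(x(\cdot)).$$

Since $F\ge0$ is $1$-smooth, $\|g\|^2\le2F(x)$. Integrating over successive unit intervals gives

$$\mathbb E\sup_{0\le s\le t}\big(\|x(s)-x(0)\|^2+\|g(s)\|^2+F(x(s))\big)\le C_tB,\tag{5}$$

where $C_t$ depends only on $t$.

Lemma 1. (**Finite energy**): We have $\mathbb E\int_0^\infty\|g\|^2<\infty$. Moreover, $F(x(t))$ converges almost surely and in $L^1$.

*Proof.* Move the time origin to $t_1+1$, so that $\|\dot g(t)\|\le a\|g(t-1)\|$ for $t>-1$. The variable $K=\max_{[-2,0]}F(x(\cdot))$ is integrable by (5).

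Fix $S>0$. Let $y$ be zero before $-2$, linear on $[-2,-1]$, and equal to $g$ on $[-1,S]$. After $S$, let it solve $\dot y(t)=-ay(t-1)$. This linear equation is exponentially stable for $a<\pi/2$ (see [4]), so $y\in H^1(\mathbb R)$. Also,

$$a\int_0^\infty\langle y(t),y(t-1)\rangle dt=F(x(0))-F(x(S))+\tfrac12\|g(S)\|^2\le K.$$

The function $\cos\omega+\frac{\sin a}{2a}(\omega^2-a^2)$ has derivative $\omega(\frac{\sin a}a-\frac{\sin\omega}\omega)$. Its minimum is therefore $\cos a$, attained at $\omega=\pm a$. By Plancherel's theorem,

$$\cos a\int\|y\|^2\le\int\Big(\langle y(t),y(t-1)\rangle+\frac{\sin a}{2a}\big(\|\dot y(t)\|^2-a^2\|y(t-1)\|^2\big)\Big)dt.$$

On the right, $t>0$ contributes at most $K/a$, and $t<0$ contributes at most $CK$. Letting $S\to\infty$ proves the first claim. The second follows from $\frac d{dt}F(x(t))=-a\langle g(t),g(t-1)\rangle$. □

We write $\Phi=\lim_{t\to\infty}\mathbb EF(x(t))\ge0$.

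## Appendix II: An Identity for the Noise Floor

The function $\psi(x)=\frac12\|x\|^2-F(x)$ is convex and $2$-smooth. It measures the departure of $F$ from the extremal quadratic. Put $q(t)=\nabla\psi(x(t))=x(t)-g(t)$.

Write $\delta_rx=x(t)-x(t-r)$, and similarly for other processes. Write $[\![\,\cdot\,]\!]=\mathbb E\int_5^\infty(\cdot)\,dt$. For $|r|\le3$, define

$$\begin{aligned}
R(r)&=[\![\langle g(t),g(t-r)\rangle]\!], & X(r)&=\tfrac12[\![\|\delta_rx\|^2]\!], & Y(r)&=[\![\langle g(t),\delta_rx\rangle]\!],\\
Z(r)&=[\![\langle q(t),\delta_rN\rangle]\!], & V(r)&=\tfrac12[\![\|\delta_rq\|^2]\!], & G(r)&=[\![\langle q(t),\delta_rx\rangle-\delta_r\psi(x)]\!].
\end{aligned}$$

All of these are finite by Lemma 1. Since $N$ is a martingale, $Z(r)=0$ for $r\le0$.

The notation $P\simeq Q$ means $|P-Q|\le CB$ with $C$ absolute. By (5), a bounded shift of $t$ preserves $\simeq$ for the integrands below that involve only $g$ and increments of $x$ or $N$.

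Finally, let

$$c(r)=\cos ar-\frac{\sin ar}{\Theta}=\frac{\sin(\frac\pi4+a(\frac12-r))}{\sin(\frac\pi4+\frac a2)}\qquad(0\le r\le1),\tag{6}$$

and let $c=0$ elsewhere. Then $c(0)=1$, $c(1)=1/\Theta$, and $c'(r)=-ac(1-r)$ on $[0,1]$. Consequently,

$$a\int_s^1c=1-c(1-s),\qquad a\int_0^1rc(r)\,dr=1-\frac1a+\frac1{a\Theta}.\tag{7}$$

Lemma 2. (**Gap identity**): Let $n$ be a function of bounded variation, supported in $[-2,2]$, with $\int n=1$. On $\mathbb R\setminus\{0\}$ define the signed measures

$$dm=\frac{dn}a+\big(n(r-1)-ac(r)\big)dr,\qquad dw=\frac{dn}a-\big(n(r-1)-ac(r)\big)dr.$$

Then, up to an error of at most $C(1+\|dn\|)B/a$,

$$\frac\nu{2a}-\frac{R(0)}\Theta=\int\Big(G-\frac V2\Big)dm+\frac12\int V\,dw-\frac1a\int Z\,dn+\Big(\frac1{a\Theta}-\int rn(r)\,dr\Big)\Phi.\tag{8}$$

*Proof.* Expanding $\psi$ and $q$ gives

$$G(r)\simeq X(r)-Y(r)+r\Phi,\qquad V(r)\simeq X(r)-Y(r)-Y(-r)+R(0)-R(r).$$

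Thus $D:=G-V$ satisfies

$$D(r)\simeq r\Phi+Y(-r)+R(r)-R(0).\tag{9}$$

*An equation for $G$.* The SDE gives

$$Y(r)=-a\int_0^rR(s+1)\,ds+[\![\langle g(t),\delta_rN\rangle]\!].\tag{10}$$

We claim that, for $|r|\le2$,

$$X(r)\simeq a\int_0^r\big(Y(-s-1)-Y(-1)\big)ds-\frac{r\nu}2+[\![\langle x(t),\delta_rN\rangle]\!].\tag{11}$$

For $r<0$ the last term vanishes. In that case (11) is Itô's formula for $\frac12\|x(t+|r|)-x(t)\|^2$, followed by a shift of $t$.

For $r>0$, write $\delta_rx=v+\delta_rN$ with $v=-a\int_{t-r}^tg(u-1)du$. Since $g(u-1)$ is orthogonal in $L^2$ to $N(t)-N(u)$,

$$\tfrac12\mathbb E\|v\|^2=-a\,\mathbb E\int_{t-r}^t\langle g(u-1),x(t)-x(u)\rangle du.$$

Furthermore,

$$\tfrac12\mathbb E\|\delta_rx\|^2=\tfrac12\mathbb E\|v\|^2+\mathbb E\langle x(t),\delta_rN\rangle-\tfrac12\mathbb E\|\delta_rN\|^2.$$

Integrating in $t$ and shifting proves (11).

Set $\beta=\nu/2+aY(-1)-aR(0)$. Equations (9)–(11) yield

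$$G(r)\simeq Z(r)+\int_0^r\big(aD(s+1)-\beta+(1-a-as)\Phi\big)ds.$$

Integrate this against $dn/a$ and integrate by parts. Up to the stated error,

$$\frac1a\int G\,dn+\int n(r-1)D(r)\,dr=\frac1a\int Z\,dn+\frac\beta a-\Big(\frac1a-1-\int rn\Big)\Phi.\tag{12}$$

*Eliminating $\beta$.* For $r\in[0,1]$, (10) gives $Y(-r)=a\int_0^rR(1-s)ds$. By (7) and Fubini's theorem,

$$a\int c(r)Y(-r)\,dr=Y(-1)-a\int cR.$$

Hence (9) and (7) give

$$a\int cD\simeq\frac\beta a-\frac\nu{2a}+\frac{R(0)}\Theta+\Big(1-\frac1a+\frac1{a\Theta}\Big)\Phi.$$

Subtract this from (12). Since $G(0)=V(0)=0$, the left side of the difference is $\int(G-V/2)\,dm+\frac12\int V\,dw$. This proves (8). □

Lemma 3. (**Sign information**):

1) $G\ge V/2$. If $F$ is convex, then $G\ge V$.
2) There is a positive measure $\mathcal S$ on $[0,\infty)$ such that $V(r)\simeq\int\frac{1-\cos\omega r}{\omega^2}\,\mathcal S(d\omega)$. At $\omega=0$ the integrand is read as $r^2/2$.
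3) Let $\Xi=I$, $\Lambda(t)=\nabla^2\psi(x(t))$ and $\chi_0=\mathbb E\int_0^{t_1}\operatorname{tr}\Lambda\ge0$. Then $Z(r)=\int_0^r\chi$ for $r\in[0,2]$, where
$$\chi(s)\simeq\chi_0\ \text{ on }[0,1],\qquad\chi(s)\ge(1-a(s-1))\chi_0-CB\ \text{ on }[1,2].$$

*Proof.* 1) A convex $K$-smooth function satisfies

$$\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\tfrac1{2K}\|\nabla\psi(y)-\nabla\psi(x)\|^2.$$

Here $K=2$ in general, and $K=1$ if $F$ is convex.

2) Let $\tilde q(t)=q(\max(t,0))$ and $\tilde V(r)=\frac12\mathbb E\int_{\mathbb R}\|\delta_r\tilde q\|^2dt$. Then $V\simeq\tilde V$. The curve $r\mapsto\delta_r\tilde q$ is continuous in $L^2(\Omega\times\mathbb R)$, and the squared distance between its points at $r$ and $r'$ is $2\tilde V(r-r')$. By [15], whenever the squared distance along a continuous Hilbert-space curve depends only on $r-r'$, it has the stated representation.

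3) Perturb the Brownian path in a Cameron–Martin direction whose derivative is supported in $[t-r,t]$. The drift reacts only one time unit later. For $0\le s\le2$, the derivative of $x(t)$ with respect to the noise at time $t-s$ is therefore

$$J(t,s)=\begin{cases}I,&s\le1,\\ (1-a(s-1))I+a\int_{t-s}^{t-1}\Lambda(u)\,du,&1\le s\le2.\end{cases}$$

The difference quotients are bounded because $\nabla F$ is Lipschitz. Gaussian integration by parts gives $Z(r)=\int_0^r\chi$, with

$$\chi(s)=\mathbb E\int_5^{t_1+s}\operatorname{tr}\big(\Lambda(t)J(t,s)\big)dt.$$

Now $0\preceq\Lambda\preceq2I$, so $\operatorname{tr}(\Lambda(t)\Lambda(u))\ge0$. Changing the range of integration to $[0,t_1]$ costs at most $Ck$. □

## Appendix III: Construction of the Weight

We seek $n$ that makes every term on the right of (8) nonnegative. All values of $a$ will reduce to one trigonometric inequality at the endpoint $A:=\pi/2$. Define

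$$p(r)=(2-4|r-1|)_+,\qquad\bar p(r)=\int_r^\infty p,\qquad\Gamma(r)=\tfrac5{16}\,r\big(\tfrac78-r\big)^2\,\mathbb 1_{[0,7/8]}(r).$$

The probability density $p$ has mean $1$ and second moment $25/24$. Let $\Gamma_0=\int\Gamma=\frac5{192}(\frac78)^4$. The density $\Gamma/\Gamma_0$ has mean $7/20$ and second moment $49/320$. Put

$$h=1-A^2\Gamma_0=0.96233\ldots$$

Lemma 4. (**Endpoint inequality**): For $r>0$, let

$$u(r)=\frac hAp(r)+\big(A\cos Ar-h-\Gamma''(r)\big)\mathbb 1_{r<1}+2A\Gamma'(r-1)-A^2\Gamma(r-2).$$

Then $I(\omega):=\int_0^\infty(1-\cos\omega r)\,u(r)\,dr\ge0$ for all $\omega\ge0$.

*Proof.* *Shape of $u$.* The function $u$ is concave on each of $(0,\frac12)$, $(\frac12,\frac78)$ and $(\frac78,1)$. Direct evaluation gives these lower bounds:

| $r$ | $0+$ | $0.5$ | $0.7$ | $\frac78-$ | $\frac78+$ | $1-$ |
|---|---|---|---|---|---|---|
| $u(r)\ge$ | 1.70 | 0.30 | 0.02 | −0.284 | 0.26 | 0.26 |

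It follows that

$$u(r)\ge1.5(0.7-r)+1.3(0.5-r)_+\quad\text{on }(0,0.7).\tag{13}$$

Also, $u>0$ on $(\frac78,1)$, and the negative part $u_-$ has mass at most $0.0249$ on $(0.7,\frac78)$.

For $0<s\le\frac12$,

$$u(1+s)=\tfrac{4h}A\big(\tfrac12-s\big)+\tfrac{5\pi}{16}\big(\tfrac78-s\big)\big(\tfrac78-3s\big).$$

This is decreasing in $s$, and $u$ vanishes at a point $r_0\in(1.42,1.43)$. We have $u\le0$ on $(r_0,\infty)$. Thus

$$\int u_-\le0.0249+\pi\Gamma(0.42)+A^2\Gamma_0<0.148.\tag{14}$$

*Frequencies $\omega\le3.5$.* Let $P(r)=\int_0^rs^2u(s)ds$. By (13), $P(0.7)\ge0.036>0.0249$, so $P\ge0$ on $[0,r_0]$. Moreover,

$$P(\infty)=\frac{25h}{24A}+1-\frac2{A^2}-\frac h3-\Gamma_0\Big(2+\frac{27}5A+\frac{1777}{320}A^2\Big)>0.13.$$

Let $z(r)=(1-\cos\omega r)/r^2=\frac{\omega^2}2\operatorname{sinc}^2(\omega r/2)$, where $\operatorname{sinc}y=\sin y/y$. We have $\omega r_0/2<2.51$ and $\operatorname{sinc}2.51>0.23$, while $|\operatorname{sinc}|<0.22$ on $[\pi,\infty)$. Hence $z$ is nonincreasing on $(0,r_0]$, and $z\le z(r_0)$ afterwards. Therefore

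$$I(\omega)\ge\int z(r\wedge r_0)\,dP(r)=z(r_0)P(\infty)-\int_0^{r_0}Pz'\ge0.$$

*Frequencies $\omega\ge3.5$.* By (14), it suffices to show that $u_+$ contributes at least $0.296$ to $I(\omega)$. The minorant (13) contributes

$$b(\omega)=0.53-\frac{1.5(1-\cos0.7\omega)+1.3(1-\cos0.5\omega)}{\omega^2},$$

which is increasing on $(0,5]$. There are three cases.

- If $3.5\le\omega\le4.5$, then $b(\omega)\ge0.188$. On $[1,1.16]$ we have $1-\cos\omega r\ge\frac12$, and $\int_1^{1.16}u>0.244$. The total exceeds $0.31$.
- If $4.5\le\omega\le5$, then $b(\omega)\ge0.277$. On $[1,1.04]$ we have $1-\cos\omega r\ge\frac12$, and $\int_1^{1.04}u>0.074$. The total exceeds $0.31$.
- If $\omega\ge5$, then $b(\omega)\ge0.53-5.6/25=0.306$. □

Lemma 5. (**The weight**): For each $a\in(0,A)$ there is a function $n$ as in Lemma 2, with $\|dn\|$ bounded by an absolute constant, such that:

1) $m\ge0$;
2) $\int(1-\cos\omega r)\,dw(r)\ge0$ for all $\omega$;
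3) $\int rn(r)\,dr\le0$;
4) $\int_0^1n=0$, $n\ge0$ on $(1,2)$, and $\int_1^2(1-a(r-1))\,n(r)\,dr>0$.

*Proof.* Let $\lambda=a/A$ and

$$\ell=1-\lambda h-\lambda a^2\Gamma_0=(1-\lambda)\big(1+\lambda(1+\lambda)A^2\Gamma_0\big).$$

Then $1-\lambda\le\ell\le1.1(1-\lambda)$. Define

$$n(r)=\begin{cases}\lambda h\,\bar p(-r)+2\ell(1+r)_+,&r<0,\\ \lambda\big(-a\Gamma'(r)+a^2\Gamma(r-1)\big),&r>0.\end{cases}$$

This function has integral $1$ and is continuous away from $0$.

*Claims 3 and 4.* The moments of $p$ and $\Gamma$ give

$$\int rn=-\tfrac{25}{48}\lambda h-\tfrac\ell3+\lambda\Gamma_0\big(a+\tfrac{27}{20}a^2\big)<0.$$

The last integral in claim 4 equals $\lambda a^2\Gamma_0(1-\frac7{20}a)>0$. The rest of claim 4 is immediate.

*Claim 1.* For $r<0$, both $n$ and $n'$ are nonnegative. On $(1,2)$ the density of $m$ is zero, and for $r>2$ it is $\lambda a^2\Gamma(r-2)\ge0$. On $(0,1)$ it equals

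$$\lambda\big[h\,\bar p(1-r)-\Gamma''(r)-A\cos Ar\big]+\big[2\ell r-a(c(r)-\cos Ar)\big].$$

The first bracket is positive on $(\frac78,1)$. On $(0,\frac78)$, it is nonnegative provided that

$$A\cos Ar+\tfrac{15}8r+2h\big(\tfrac12-r\big)_+^2\le h+\tfrac{35}{32}=2.05608\ldots$$

On $[0,\frac12]$, increase $2h$ to $1.94$. The left side becomes convex, because $A^3<3.88$, and its endpoint values are below $2.0558$ and $2.049$. On $[\frac12,\frac78]$ the left side is concave. Its maximum is attained where $\sin Ar=15/(2\pi^2)$, and is below $2.052$.

For the second bracket, use $1/\Theta=\tan\frac{A-a}2\ge\frac{A-a}2$ and $\sin ar\ge\lambda r$. These give

$$a(c(r)-\cos Ar)\le a(A-a)\big(1-\tfrac\lambda2\big)r\le\tfrac{A^2}2(1-\lambda)r\le2\ell r.$$

*Claim 2.* Let $u_a(r)$ be the sum of the densities of $w$ at $r$ and $-r$. Using $\bar p(1-r)+\bar p(1+r)=1$, we find, for $r>0$,

$$\begin{aligned}u_a(r)-\lambda u(r)={}&(1-\lambda)\tfrac hAp(r)+\Big(a(c(r)-\cos Ar)+2\ell\big(\tfrac1a-r\big)\Big)\mathbb 1_{r<1}\\&-2\lambda(1-\lambda)A\,\Gamma'(r-1)+\lambda(A^2-a^2)\,\Gamma(r-2).\end{aligned}$$

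By Lemma 4, it suffices to show that this is nonnegative. The second form of (6) gives

$$c(r)\ge\cos Ar-(A-a)\big(\tfrac12-r\big)_+.$$

- On $(0,\frac12)$, the expression is at least $(1-\lambda)\big[2(\frac1A-r)-A^2(\frac12-r)\big]$. The affine function in brackets is positive at both endpoints.
- On $(\frac12,1)$, it is at least $(1-\lambda)(\frac{4h}A-2.2)(r-\frac12)\ge0$.
- At $r=1+s$ with $s>0$, it is nonnegative because $2A\Gamma'(s)\le0.76(1-2s)_+\le\frac hAp(1+s)$. □

## Appendix IV: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Apply (8) with $\Xi=I$ and the weight of Lemma 5. We bound the four terms in turn.

- The first is nonnegative by Lemmas 3(1) and 5(1).
- The second is at least $-CB/a$ by Lemmas 3(2) and 5(2).
- The third equals $\frac1a\int_0^2n\chi$. By Lemmas 3(3) and 5(4), it is at least $\varepsilon_a\chi_0-CB/a$ for some $\varepsilon_a>0$.
- The fourth is nonnegative by Lemma 5(3).

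Since $R(0)\simeq\mathbb E\int_0^\infty\|g\|^2$, we conclude that

$$\frac1\Theta\,\mathbb E\int_0^{t_1}\|g\|^2+\varepsilon_a\,\mathbb E\int_0^{t_1}\operatorname{tr}\Lambda\le\frac{kt_1}{2a}+\frac{CB}a.\tag{15}$$

For $t_1<5$, the same bound on the first term follows from (5). Undoing the normalization, with $t_1=t/T$ and $B=k+\Delta/(L\eta^2\sigma^2T)$, gives (4).

For part 2, equation (3) is linear. If $a<\pi/2$, the mean tends to zero and the variance of each coordinate tends to $\Theta/(2a)$ [4]. If $a\ge\pi/2$, the characteristic equation has a root with nonnegative real part. The fundamental solution is then not square integrable, so the variance tends to infinity.

For part 3, average (15) over the stationary initial history, divide by $t_1$, and let $t_1\to\infty$. Equality in the noise floor forces $\mathbb E\operatorname{tr}\Lambda(t)=0$. Given the past up to time $t-1$, the vector $x(t)$ is Gaussian with covariance $I$, so its law has full support. Since $\nabla^2\psi$ is continuous and positive semidefinite, it vanishes identically. Hence $\nabla^2F\equiv I$. □

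*Proof of Theorem 3.* For $a\le1$, apply (8) with

$$n(r)=\big(a+2(1-a)(1+r)\big)\mathbb 1_{(-1,0)}(r).$$

The term containing $Z$ vanishes, and $\int rn<0$. Away from $0$ we have $dn\ge0$, and $n(r-1)\ge a\ge ac(r)$ on $(0,1)$. Thus $m\ge0$.

If $F$ is convex, then $G\ge V$. The first two terms of (8) therefore sum to at least $\frac1a\int V\,dn\ge0$.

If $a\le\frac12$, fold $w$ onto $r>0$, using $V(r)\simeq V(-r)$. The result is a positive atom at $1$ together with a density on $(0,1)$ that is at least $2(1-a)^2/a-a>0$. So the second term is at least $-CB/a$, and the first is nonnegative.

In both cases $R(0)/\Theta\le kt_1/(2a)+CB/a$, which gives (4). □

## Appendix V: Proof of Theorem 2

We use Harris' theorem in the following form [17]. Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PU\le\frac12U+K$ for a function $U\ge1$. Suppose also that, on each sublevel set of $U$, the total variation distances between the laws $\mathcal P(\xi,\cdot)$ are bounded away from their maximal value. Then there is a unique invariant law $\Pi$, and for some $\rho<1$,

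$$|\mathcal P^j\varphi-\Pi(\varphi)|\le C\rho^jU\quad\text{whenever }|\varphi|\le U.$$

We apply this to the segments $x_t=x(t+\cdot)|_{[-1,0]}$ of (3), with $U(\xi)=1+\|\xi\|_\infty^2$. Constants may now depend on the problem.

*Drift condition.* The PL condition implies quadratic growth away from the set of minimizers [16, Prop. 2.2], and that set is bounded. Hence $\|x\|^2\le C(1+\|\nabla F(x)\|^2)$.

Let $v(t)=\mathbb EU(x_t)$. The SDE gives $v(t)\le Cv(0)$ for $t\le2$, and

$$v(t)\le C\int_{t-3}^t\big(1+\mathbb E\|x(s)\|^2\big)ds\qquad(t\ge2).$$

By (4), both $v(t)$ and $\int_0^tv$ are at most $C(v(0)+t)$. The Markov property then gives $v(t)\le C(v(s)+t)$ for every $s\le t$. Averaging over $s\in[0,t]$ yields

$$v(t)\le\frac{C}{t}\,v(0)+C(1+t).$$

For a large fixed $t\ge2$, this is the drift condition.

*Overlap condition.* Let $x$ start from $\xi$, and let $\xi'$ be another history. Let $e$ equal $\xi'-\xi$ on $[-1,0]$, go linearly to zero on $[0,1]$, and vanish afterwards. Then $x+e$ starts from $\xi'$ and agrees with $x$ after time $1$. It solves (3) with an extra drift that is supported in $[0,2]$ and bounded by $(1+a)\|\xi-\xi'\|_\infty$.

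By Girsanov's theorem, the relative entropy between the two segment laws at any time $t\ge2$ is at most $(1+a)^2\|\xi-\xi'\|_\infty^2$. The Bretagnolle–Huber inequality then gives the overlap condition.

*Conclusion.* Both $F(x(t))$ and $\|g(t)\|^2$ are bounded by a multiple of $U(x_t)$. Their expectations therefore converge exponentially to their stationary values. By (4), the stationary value of $\mathbb E\|\nabla f\|^2$ is at most $\frac12k\eta\sigma^2L\,\Theta$. The PL condition then bounds the stationary value of $\mathbb E[f-f^*]$ by $\kappa^\star$.

For $f=\frac L2\|\theta\|^2$ we have $\mu=L$, and equality holds by Theorem 1(2). □
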